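# Running time versus guaranteed robustness in constrained feedback synthesis with affine uncertainty: a tight trade-off under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far the worst-case robustness guarantee of LMI-based synthesis of constrained feedback policies can be improved. We study feasibility, not cost, for systems that run for $N$ steps and depend affinely on $p$ time-varying scalar parameters. Suppose that some causal, possibly nonlinear, policy keeps all constrained outputs below $\rho<1$ for parameters of magnitude at most $1$. The semidefinite program of Gramlich, Scherer, Häring and Ebenbauer then certifies the unit constraints for magnitudes up to $\sqrt{2\ln(1/\rho)/(pN)}$, and the constant $2$ is sharp. For every even $q$ we give a semidefinite program, still of size linear in $N$, that replaces $2$ by $q$ for magnitudes up to $1$. With bounded inputs and encoding length $\ell$, this certificate is found in time $\ell^{O(q)}$. Under the exponential time hypothesis, any algorithm that offers the same guarantee for all $\rho$ needs time $\ell^{\Omega(q)}$, already for one repeated parameter. For a single fixed $\rho$, the hypothesis excludes polynomial-time gains that grow faster than $\sqrt{\ln N}$.

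## I. INTRODUCTION

This paper is concerned with the computational price of reducing conservatism in constrained robust control. The question arises whenever a robust model predictive controller or trajectory planner replaces a min-max problem by a convex relaxation.

For parameters that enter affinely, the min-max problem can be solved on a scenario tree as in [2], but the tree grows exponentially with the horizon. Gramlich, Scherer, Häring and Ebenbauer [1] propose a semidefinite program (SDP) whose size grows only linearly. It optimizes affine policies, quadratic functions and multipliers jointly. Without uncertainty, it preserves strict feasibility [1, Thm. 2.4]. With uncertainty, its conservatism is assessed only by experiments. We ask what lies between these two methods.

Several kinds of conservatism bounds are available. The matrix cube theorem [3] bounds the loss in relaxing one uncertain linear matrix inequality (LMI), but not the loss from using quadratic functions and affine policies. The performance bounds in [4], [5] are computed for one instance at a time.

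The closest a priori guarantees concern the joint spectral radius, where quadratic bounds [7] can be improved by Kronecker powers [8] or sums of squares [9]. We borrow their idea of averaging a high power over the vertices. Those results treat stability analysis without inputs or constraints. For synthesis, we combine the idea with moment relaxations of stochastic control [10] and with polynomial support functions, which are used for controlled invariance in [11]. The connection between multiplicative noise and robustness is also known, see [6].

On the negative side, many robustness questions are hard to decide or to approximate [12]–[14]. Such results do not tell us how the running time must grow when a particular relaxation is to be beaten by a particular factor. Our reduction starts from the fingerprinting automata that Condon [15] used for products of stochastic matrices. We add the observation that a parameter of magnitude $\gamma$ acts on such an automaton as a noisy channel, which carries on the order of $\gamma^2$ bits per step. A concatenated code [16] attains this order, and the lower bound then matches our algorithm.

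Table I summarizes the outcome. Improving the guarantee of [1] by a factor $\sqrt{q/2}$ takes polynomial time of degree $\Theta(q)$. The lower bound assumes the exponential time hypothesis (ETH) and concerns guarantees that hold for all $\rho$. All results assume affine dependence on the parameters.

**TABLE I.** Parameter magnitude that is guaranteed to be certified (capped at $1$), if some causal policy keeps the constrained outputs below $\rho$ at magnitude $1$.

| method | guaranteed magnitude | size in $N$ |
|---|---|---|
| scenario tree | $1$ | exponential |
| SDP of [1] (Theorem 2.1) | $\sqrt{2\ln(1/\rho)/(pN)}$ | linear |
| SDP of degree $q$ (Theorem 3.2) | $\sqrt{q\ln(1/\rho)/(pN)}$ | linear |
| any $O(\ell^d)$-time algorithm, $p=1$, under ETH (Theorem 4.2) | at best $O\big(\sqrt{d\ln(1/\rho)/N}\big)$ | – |

Section II fixes the setting and computes the guarantee of [1] as a baseline. The two main results follow: the improved synthesis in Section III and the matching lower bound in Section IV. Section V gives counterparts for an infinite horizon, and Section VI works out an example with two states.

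## II. THE FINITE-HORIZON CASE WITH QUADRATIC CERTIFICATES

For a state $x_k\in\mathbb R^n$ and an input $u_k\in\mathbb R^m$, write $\xi_k=(1,x_k)$ and $\zeta_k=(1,x_k,u_k)$. With $N,p\ge1$, we consider

$$
\xi_{k+1}=F_k\zeta_k+\sum_{j=1}^pB_{kj}w_{kj},\qquad z_{kj}=G_{kj}\zeta_k,\qquad w_{kj}=\delta_{kj}z_{kj},\qquad \xi_0=\bar\xi=(1,\bar x). \tag{1}
$$

The first row of (1) reproduces the constant $1$. The signals $z_{kj}$ may be vectors, so parameters may be repeated. Equivalently, $\xi_{k+1}=F_k(\delta_k)\zeta_k$ with $F_k(\delta)=F_k+\sum_j\delta_jB_{kj}G_{kj}$. The constraints are

$$
\|C_{ki}\zeta_k\|\le1,\qquad i=1,\dots,s,\quad k=0,\dots,N, \tag{2}
$$

in the Euclidean norm.

We call the plant **$(\gamma,\rho)$-safe** if some policy $u_k=\pi_k(x_0,\dots,x_k)$ achieves $\|C_{ki}\zeta_k\|\le\rho$ for all $k,i$ and all sequences $\delta_k\in[-\gamma,\gamma]^p$. The design goal is $(\gamma,1)$-safety, and the benchmark is $(1,\rho)$-safety. The benchmark magnitude $1$ is a normalization. For plants without affine terms, $(1,\rho)$-safety means that $\bar x$ lies in $\rho$ times the exact feasible set.

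Let cost outputs $y$, linear in $(\zeta,w)$, and a terminal weight $P_f\succ0$ be given. With the usual block-diagonal scalings, the method of [1] searches for $P_k\succ0$, $D_{kj}\succ0$, gains $K_k$ and $\nu>0$ such that

$$
\xi^\top P_k\xi\ \ge\ \|y\|^2+\sum_j\big(\gamma^2z_j^\top D_{kj}z_j-w_j^\top D_{kj}w_j\big)+\xi_+^\top P_{k+1}\xi_+, \tag{3a}
$$

$$
\bar\xi^\top P_0\bar\xi\le\nu,\qquad P_N\succeq P_f, \tag{3b}
$$

$$
\xi^\top P_k\xi\ \ge\ \nu\|C_{ki}\zeta\|^2 \tag{3c}
$$

for all $\xi\in\mathbb R^{1+n}$ and all $w$. Here $\zeta=(\xi,K_k\xi)$, $z_j=G_{kj}\zeta$ and $\xi_+=F_k\zeta+\sum_jB_{kj}w_j$. Condition (3a) is imposed for $k<N$. We impose (3c) for $k\le N$, which adds a last constraint stage to the program (18) of [1]. By [1, Prop. 3.1 and Thm. 3.2], these conditions imply $(\gamma,1)$-safety and become LMIs after a change of variables.

**Theorem 2.1.** *Let $\gamma>0$ and $0<\rho<1$. If the plant is $(1,\rho)$-safe and $\rho^2(1+p\gamma^2)^N<1$, then (3) is feasible. Conversely, there is a $(1,\rho)$-safe plant with $(1+p)^N$ states for which (3) is infeasible whenever $\rho^2(1+p\gamma^2)^N>1$.*

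*Proof.* See Appendix A. ∎

This result suggests a scale on which all methods can be compared. A *test* receives a plant and a number $\gamma\in(0,1]$, and accepts or rejects. It is *sound* if it accepts only $(\gamma,1)$-safe plants.

**Definition 2.2.** A sound test has **quality $Q$** if it accepts whenever, for some $\rho\in(0,1)$, the plant is $(1,\rho)$-safe and

$$
pN\gamma^2\le Q\ln(1/\rho). \tag{4}
$$

Since $(1+p\gamma^2)^N<e^{pN\gamma^2}$, feasibility of (3) is a test of quality $2$. Letting $N\to\infty$ with $pN\gamma^2$ fixed in the converse shows that it has no higher quality.

## III. THE FINITE-HORIZON CASE WITH CERTIFICATES OF HIGHER DEGREE

Fix an even $q\ge2$, and treat all $1+n+m$ entries of $\zeta=(\xi,u)$ as indeterminates. Our decision variables are linear functionals $L_0,\dots,L_N$ on the forms (homogeneous polynomials) of degree $q$ in $\zeta$. Let $\omega$ be uniformly distributed on $\{-1,1\}^p$. We require

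$$
L_k\big(f(\zeta)^2\big)\ge0, \tag{5a}
$$

$$
L_0\big(g(\xi)^2\big)\ge g(\bar\xi)^2, \tag{5b}
$$

$$
L_{k+1}\big(g(\xi)^2\big)\ge L_k\big(\mathbb E_\omega\, g(F_k(\omega)\zeta)^2\big), \tag{5c}
$$

$$
L_k\big(\|C_{ki}\zeta\|^q\big)\le(1+\gamma^2)^{-pN} \tag{5d}
$$

for all forms $f,g$ of degree $q/2$ and all applicable $k,i$.

Each of (5a)–(5c) says that a quadratic form in the coefficients of $f$ or $g$ is nonnegative. Hence (5) is an SDP with $(N+1)\binom{n+m+q}{q}$ variables and LMIs of order at most $\binom{n+m+q/2}{q/2}$.

A solution of (5) need not consist of the moments of any random process. We can still extract a policy from it, because the one inequality we need has a sum-of-squares proof.

**Lemma 3.1.** *Let $a_0,\dots,a_p$ be linear forms and let $|\delta_j|\le\gamma\le1$. Then*

$$
(1+\gamma^2)^p\,\mathbb E_\omega\Big(a_0+\sum_j\omega_ja_j\Big)^q-\Big(a_0+\sum_j\delta_ja_j\Big)^q
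$$

*is a sum of squares of forms of degree $q/2$.*

*Proof.* Consider first real numbers $a,b$, a scalar $|\delta|\le\gamma$ and a single random sign $\omega$. The function $1+\delta\omega$ is a probability density, under which $a+\omega b$ has mean $a+\delta b$. The inequalities of Jensen and Cauchy–Schwarz give

$$
|a+\delta b|^{q/2}\le\mathbb E\big[(1+\delta\omega)|a+\omega b|^{q/2}\big]\le\big((1+\gamma^2)\,\mathbb E(a+\omega b)^q\big)^{1/2}.
$$

So $(1+\gamma^2)\mathbb E(a+\omega b)^q-(a+\delta b)^q$ is a nonnegative form in two variables, and therefore a sum of squares. Now put

$$
W_j=(1+\gamma^2)^j\,\mathbb E\Big(a_0+\sum_{1\le i\le j}\omega_ia_i+\sum_{i>j}\delta_ia_i\Big)^q .
$$

Conditioning on $\omega_1,\dots,\omega_{j-1}$ and substituting linear forms for $a$ and $b$ shows that $W_j-W_{j-1}$ is a sum of squares. Summing over $j=1,\dots,p$ proves the claim. ∎

The factor in Lemma 3.1 does not depend on $q$. The gain over (3) comes from taking its $q$-th root.

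**Theorem 3.2.** *Let $q\ge2$ be even and $0<\gamma\le1$.*

1. *Every solution of (5) defines a time-varying state feedback $u_k=\pi_k(x_k)$ that satisfies (2) for all $\delta_k\in[-\gamma,\gamma]^p$.*
2. *If the plant is $(1,\rho)$-safe and $\rho^q(1+\gamma^2)^{pN}\le1$, then (5) is feasible.*

*In particular, feasibility of (5) is a test of quality $q$.*

*Proof.* For part 2, run a $(1,\rho)$-safe policy against independent uniform signs $\delta_k=\omega_k$, and let $L_k(f)=\mathbb Ef(\zeta_k)$. Then (5a) holds, (5b) and (5c) hold with equality, and the left side of (5d) is at most $\rho^q$.

For part 1, define $\phi_k(\eta)=L_k((\eta^\top\zeta)^q)$. By (5a), this form is nonnegative. It is also convex, since

$$
e^\top\nabla^2\phi_k(\eta)e=q(q-1)\,L_k\Big(\big((e^\top\zeta)(\eta^\top\zeta)^{q/2-1}\big)^2\Big)\ge0 .
$$

Thus $h_k=\phi_k^{1/q}$ is the gauge of the symmetric convex set $\{\phi_k\le1\}$, and hence a seminorm. It is therefore the support function of the compact convex set

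$$
\mathcal Z_k=\{\zeta:\ \eta^\top\zeta\le h_k(\eta)\text{ for all }\eta\}.
$$

Let $\mathcal X_k$ be the projection of $\mathcal Z_k$ onto the $\xi$-coordinates. Its support function is $\eta\mapsto h_k(\eta,0)$. With $\kappa=(1+\gamma^2)^{p/q}$, we claim that for all $\delta\in[-\gamma,\gamma]^p$

$$
\bar\xi\in\mathcal X_0,\qquad F_k(\delta)\mathcal Z_k\subseteq\kappa\,\mathcal X_{k+1},\qquad \|C_{ki}\zeta\|\le\kappa^{-N}\ \text{ on }\mathcal Z_k. \tag{6}
$$

The first claim follows from (5b) with $g=(\eta^\top\xi)^{q/2}$. For the second, Lemma 3.1 and (5a), followed by (5c) with the same $g$, give

$$
h_k(F_k(\delta)^\top\eta)^q\le\kappa^qL_k\big(\mathbb E_\omega(\eta^\top F_k(\omega)\zeta)^q\big)\le\kappa^qh_{k+1}(\eta,0)^q .
$$

This is the required inequality between support functions. For the third, let $e$ be a unit vector. Since $\|v\|^2-(e^\top v)^2$ is a sum of squares, so is $\|v\|^q-(e^\top v)^q$. Hence (5a) and (5d) give $h_k(C_{ki}^\top e)\le\kappa^{-N}$.

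Whenever $\xi_k\in\kappa^k\mathcal X_k$, let the feedback choose an input with $(\xi_k,u_k)\in\kappa^k\mathcal Z_k$, for instance the one of least norm. Such an input exists because $\mathcal X_k$ is the projection of $\mathcal Z_k$. By (6) and induction, the rule applies at every step, and $\|C_{ki}\zeta_k\|\le\kappa^{k-N}\le1$.

Finally, (4) with $Q=q$ implies $\rho^q\le e^{-pN\gamma^2}\le(1+\gamma^2)^{-pN}$. ∎

For $q=2$, the sets $\mathcal Z_k$ are ellipsoids. For functionals given by true moments, they are the $L_q$ centroid bodies of [17].

To discuss running times, we take the data to be rational and listed explicitly for each $k$. We write $\ell$ for the total encoding length, including $\gamma$. We say that the *inputs are bounded* if (2) contains a constraint $\|u_k/R\|\le1$ at every time.

**Proposition 3.3.** *For plants with bounded inputs and every even $q\ge2$, a test of quality $q$ runs in deterministic time $\ell^{O(q)}$, with an absolute constant in the exponent. When it accepts, it returns a solution of (5).*

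*Proof.* See Appendix B. ∎

## IV. THE FINITE-HORIZON CASE WITH ARBITRARY ALGORITHMS

We now show that the exponent in Proposition 3.3 has the right order. We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [18]: there is an $\varepsilon_0>0$ such that satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $O(2^{\varepsilon_0\mu})$. All algorithms are deterministic.

The next proposition contains the reduction. Its essential feature is that the bound on $N\gamma^2$ is linear in $\mu$ and independent of $\rho$.

**Proposition 4.1.** *There is an absolute constant $C$ with the following property. Given a 3-CNF formula with $\mu$ clauses and integers $1/\gamma\ge1$ and $1/\rho\ge2$, one can construct, in time at most $(\mu/(\rho\gamma))^C$, a plant (1) with $p=1$, bounded inputs and*

$$
1\le N\gamma^2\le800\mu
$$

*that is $(1,\rho)$-safe if the formula is unsatisfiable, and is not $(\gamma,1)$-safe if the formula is satisfiable.*

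*Proof.* See Appendix C. ∎

**Theorem 4.2.** *The following statements hold even for tests restricted to plants with one repeated parameter and bounded inputs.*

1. *Under ETH, there is a $c>0$ such that, for every $Q\ge1/c$, no test of quality $Q$ runs in time $O(\ell^{cQ})$.*
2. *Fix $\rho\in(0,1)$ and a function $t$ with $t(N)/\ln N\to\infty$. Under ETH, no sound polynomial-time test accepts all $(1,\rho)$-safe instances with $N\gamma^2\le t(N)$.*
3. *For $t(N)=N^\varepsilon$ with $\varepsilon>0$, part 2 holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$.*

*Proof.* In each part we choose the parameters of Proposition 4.1 so that the test must accept when the formula is unsatisfiable. By soundness, it rejects when the formula is satisfiable. It therefore decides satisfiability.

For part 1, fix any integer $1/\gamma$ and let $\rho=2^{-\lceil1200\mu/Q\rceil}$. Then $Q\ln(1/\rho)\ge800\mu\ge N\gamma^2$, so (4) holds. Since $cQ\ge1$, the construction and the test together take time

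$$
O\big((\mu/(\rho\gamma))^{CcQ}\big)=\mathrm{poly}(\mu)\,2^{1200Cc\mu}.
$$

For $c=\varepsilon_0/(2400C)$, this contradicts ETH.

In parts 2 and 3, we run the construction with $1/\lceil1/\rho\rceil$ in place of $\rho$. For part 2, take $\gamma=2^{-\lceil\varepsilon\mu\rceil}$ with a small $\varepsilon>0$. Then $\ln N\ge\varepsilon\mu$, and hence $t(N)\ge800\mu\ge N\gamma^2$ for large $\mu$. The running time is $\mathrm{poly}(\mu)2^{O(\varepsilon\mu)}$, with an implied constant independent of $\varepsilon$. This contradicts ETH for small $\varepsilon$.

For part 3, take $\gamma=(800\mu)^{-\lceil1/\varepsilon\rceil}$. Then $N^\varepsilon\ge800\mu\ge N\gamma^2$, and the reduction takes polynomial time. ∎

Under ETH, an algorithm with running time $O(\ell^d)$, $d\ge1$, thus has quality below $d/c$. It improves the guaranteed magnitude of (3) by a factor $O(\sqrt d)$ at most, whatever policies or certificates it uses. By Proposition 3.3, a factor of this order is attained for large $d$.

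**Remark 4.3.** In the instances of part 1, $\rho$ is polynomially small in $\ell$. For one fixed $\rho$, our bounds do not quite meet. Every constant gain is possible in polynomial time, and part 2 excludes gains that grow faster than $\sqrt{\ln N}$.

## V. THE INFINITE HORIZON CASE

In this section the plant is time-invariant and has no affine terms, so we write $\xi=x$ and $\zeta=(x,u)$. We assume that one of the constraints is $\|\zeta/R\|\le1$. For $0<\lambda<1$, the plant is called **$\lambda$-safe** if some causal policy achieves

$$
\|C_i\zeta_k\|\le\sqrt{1-\lambda}\;\lambda^k\qquad\text{for all }k\ge0,\text{ all }i\text{ and all }\delta_k\in[-1,1]^p.
$$

The decay rate $\ln(1/\lambda)$ now takes the place of $\ln(1/\rho)/N$. We search for a single functional $L$ such that, for all forms $f,g$ of degree $q/2$ and all $i$,

$$
L(f^2)\ge0,\qquad L\big(g(x)^2\big)\ge g(\bar x)^2+\lambda^{1-q}L\big(\mathbb E_\omega g(F(\omega)\zeta)^2\big),\qquad L\big(\|C_i\zeta\|^q\big)\le1. \tag{7}
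$$

This is an SDP of size $\ell^{O(q)}$, where $\lambda$ is now part of the data.

**Theorem 5.1.** *Let $q\ge2$ be even and $0<\gamma\le1$.*

1. *If the plant is $\lambda$-safe, then (7) is feasible.*
2. *If $p\gamma^2\le(q-1)\ln(1/\lambda)$, then every solution of (7) defines a time-invariant state feedback that satisfies the constraints and drives $\zeta_k$ to zero exponentially, for all $\delta_k\in[-\gamma,\gamma]^p$.*
3. *Under ETH, there is a $c'>0$ with the following property. For every integer $Q\ge1/c'$, no $O(\ell^{c'Q})$-time algorithm accepts all $\lambda$-safe instances with $p\gamma^2\le Q\ln(1/\lambda)$ and rejects all instances whose constraints cannot be satisfied robustly at magnitude $\gamma$.*

*Proof.* For part 1, run the policy against independent uniform signs and set $L(f)=\sum_{k\ge0}\lambda^{(1-q)k}\,\mathbb Ef(\zeta_k)$. The terms are $O(\lambda^k)$, so the series converges. The first condition in (7) is clear and the second holds with equality. Moreover, $L(\|C_i\zeta\|^q)\le(1-\lambda)^{q/2-1}\le1$.

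For part 2, define $\mathcal Z$ and $\mathcal X$ as in the proof of Theorem 3.2. The argument for (6) shows that $\bar x\in\mathcal X$, that the constraints hold on $\mathcal Z$, and that

$$
F(\delta)\mathcal Z\subseteq\kappa\mathcal X,\qquad \kappa^q=(1+\gamma^2)^p\lambda^{q-1}<1.
$$

Choose $u_k$ such that $(x_k,u_k)\in\tau_k\mathcal Z$ with the least possible $\tau_k\ge0$. The minimum exists by compactness. Then $\tau_0\le1$ and $\tau_{k+1}\le\kappa\tau_k$.

For part 3, take $N+1$ copies of the state space of the plant in Appendix C. Map copy $k$ to copy $k+1$ by the dynamics of time $k$, and map the last copy to zero. Start in copy $0$, apply the terminal constraint to the last copy, and add the constraint $\|\rho\zeta\|\le1$. The resulting plant is time-invariant, and its state is a probability vector or zero.

For a satisfiable formula, the constraints can be violated at magnitude $\gamma$. For an unsatisfiable formula and $u=0$, all constrained outputs are at most $\rho$ until time $N$ and vanish afterwards.

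Fix an integer $1/\gamma$, let $Q\ge2$ and set $\lambda=1-\gamma^2/Q$. Then $\gamma^2\le Q\ln(1/\lambda)$ and $\lambda^N\ge4^{-N\gamma^2/Q}\ge2^{-1600\mu/Q}$. Unsatisfiable formulas therefore give $\lambda$-safe plants if $\rho=(\gamma/Q)2^{-\lceil1600\mu/Q\rceil}$. The running time estimate from part 1 of Theorem 4.2 now applies with $c'=\min\{1/2,\varepsilon_0/(3200C)\}$. ∎

## VI. EXAMPLE

The converse in Theorem 2.1 uses many states. For fixed $\rho$, the same order of conservatism already occurs for

$$
x_{k+1}=\begin{pmatrix}1&0\\ \delta_k&0\end{pmatrix}x_k,\qquad \bar x=\begin{pmatrix}\rho\\0\end{pmatrix},\qquad |x_{k,1}|\le1,\quad|x_{k,2}|\le1.
$$

This plant is $(1,\rho)$-safe. Given a solution of (3), define $H_k$ by $x^\top H_kx=\min_\tau(\tau,x)^\top P_k(\tau,x)$. By (3c), both diagonal entries of $H_k$ are at least $\nu$. By (3a) with $w=\delta z$, we have $x^\top H_kx\ge x_+^\top H_{k+1}x_+$ for $|\delta|\le\gamma$. Taking $x=(1,0)$ and averaging over $\delta=\pm\gamma$ yields

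$$
(H_k)_{11}\ge(H_{k+1})_{11}+\gamma^2\nu .
$$

Since $\rho^2(H_0)_{11}\le\nu$, feasibility of (3) requires $N\gamma^2\le\rho^{-2}-1$.

For $\rho=1/2$ and $N=1000$, the conditions (3) therefore fail for every $\gamma\ge0.055$. Theorem 3.2 certifies $\gamma=0.083$ with $q=10$ and $66$ variables per stage, and $\gamma=0.167$ with $q=40$ and $861$ variables per stage. These values follow from the proved bounds and involve no solver.

## VII. CONCLUSION

For affine parametric uncertainty, the SDP of [1] has quality $2$ when measured against all causal policies. Every even quality $q$ is attained by an SDP whose size remains linear in the horizon. With bounded inputs this takes time $\ell^{O(q)}$, and under ETH the order of this exponent cannot be reduced.

We leave open the factor $\sqrt{\ln N}$ of Remark 4.3 and guarantees for the optimal cost. Our lower bound uses a repeated parameter, so better algorithms may exist for parameters that are not repeated. Our upper bounds do not cover the rational parameter dependence that [1] also admits.

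## APPENDIX

### A. Proof of Theorem 2.1

Run a $(1,\rho)$-safe policy against independent uniform signs. Let $K_k$ be a least-squares regression of $u_k$ on $\xi_k$, so that $\mathbb E(u_k-K_k\xi_k)\xi_k^\top=0$. With $\hat K_k=\binom{I}{K_k}$, this gives

$$
\hat K_k\,\mathbb E[\xi_k\xi_k^\top]\,\hat K_k^\top\preceq\mathbb E[\zeta_k\zeta_k^\top].
$$

For $\varepsilon\ge0$, define

$$
X_0=\bar\xi\bar\xi^\top+\varepsilon I,\qquad Z_k=\hat K_kX_k\hat K_k^\top,\qquad S_{kj}=G_{kj}Z_kG_{kj}^\top+\varepsilon I,
$$

$$
X_{k+1}=F_kZ_kF_k^\top+\sum_jB_{kj}S_{kj}B_{kj}^\top+\varepsilon I.
$$

For $\varepsilon=0$, independence of the signs and induction give $X_k\preceq\mathbb E\xi_k\xi_k^\top$ and $Z_k\preceq\mathbb E\zeta_k\zeta_k^\top$. Hence $C_{ki}Z_kC_{ki}^\top\preceq\rho^2I$.

Put $\Lambda=1+p\gamma^2$ and choose $\sigma>\rho$ with $\Lambda^N\sigma^2<1$. By continuity, we can fix $\varepsilon>0$ such that $C_{ki}Z_kC_{ki}^\top\preceq\sigma^2I$ for all $k,i$.

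For $X,Y\succ0$, the inequality $UXU^\top\preceq Y$ is equivalent to $U^\top Y^{-1}U\preceq X^{-1}$. In the notation of (3), we therefore obtain $\bar\xi^\top X_0^{-1}\bar\xi\le1$ and

$$
\xi_+^\top X_{k+1}^{-1}\xi_+\le W_k:=\xi^\top X_k^{-1}\xi+\sum_jw_j^\top S_{kj}^{-1}w_j,
$$

$$
z_j^\top S_{kj}^{-1}z_j\le\xi^\top X_k^{-1}\xi,\qquad \|C_{ki}\zeta\|^2\le\sigma^2\xi^\top X_k^{-1}\xi .
$$

Since $W_k$ is positive definite in $(\xi,w)$, there is a $\beta>0$ with $\|y\|^2\le\beta W_k$ for all $k<N$ and $P_f\preceq\beta X_N^{-1}$. Set

$$
\alpha_N=\nu\sigma^2+\beta,\qquad\alpha_k=\Lambda(\alpha_{k+1}+\beta),\qquad P_k=\alpha_kX_k^{-1},\qquad D_{kj}=(\alpha_{k+1}+\beta)S_{kj}^{-1}.
$$

The right side of (3a) is then at most $(\alpha_{k+1}+\beta)\Lambda\,\xi^\top X_k^{-1}\xi=\xi^\top P_k\xi$. Condition (3c) holds because $\alpha_k\ge\nu\sigma^2$, and $P_N\succeq P_f$ holds because $\alpha_N\ge\beta$. Finally, $\alpha_0$ equals $\Lambda^N\sigma^2\nu$ plus a constant independent of $\nu$. So $\bar\xi^\top P_0\bar\xi\le\alpha_0\le\nu$ for large $\nu$.

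For the converse, index the state by words $a=(a_0,\dots,a_{N-1})\in\{0,\dots,p\}^N$. With $\delta_{k0}:=1$, let

$$
x_{k+1,a}=\delta_{k,a_k}x_{k,a},\qquad \bar x_a=\rho,
$$

and impose $|x_{k,a}|\le1$. This plant is $(1,\rho)$-safe.

Suppose that (3) is feasible, and define $H$ by $x^\top Hx=\min_\tau(\tau,x)^\top P_N(\tau,x)$. By (3c), every diagonal entry of $H$ is at least $\nu$. By (3a) and (3b), $x_N^\top Hx_N\le\nu$ along all trajectories with $|\delta_{kj}|\le\gamma$. Choose the parameters independently and uniformly from $\{-\gamma,\gamma\}$. Then $\mathbb Ex_Nx_N^\top$ is diagonal with trace $\rho^2\Lambda^N$, and so

$$
\nu\ge\mathbb E\,x_N^\top Hx_N\ge\nu\rho^2\Lambda^N. \qquad∎
$$

### B. Proof of Proposition 3.3

We represent $L_k$ by its values on monomials. The data of (5) can be computed in time $\ell^{O(q)}$. In particular, the expectation in (5c) is obtained by expanding in monomials of $\omega$ of degree at most $q$.

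Suppose that the plant is $(1,\rho)$-safe and that (4) holds with $Q=q$. We show that the feasible set of (5) contains a ball of radius $2^{-\ell^{O(q)}}$ within distance $2^{\ell^{O(q)}}$ of the origin.

Start from the solution in the proof of Theorem 3.2. Since the inputs are bounded, $\|\zeta_k\|\le2^{\mathrm{poly}(\ell)}$, which gives the bound on the distance. Since $(1+\gamma^2)e^{-\gamma^2}\le1-\gamma^4/6$, this solution satisfies (5d) with slack at least $(1+\gamma^2)^{-pN}\gamma^4/6$.

Let $\Gamma$ be the expectation under the standard Gaussian distribution of $\zeta$. The matrices of $f\mapsto\Gamma(f^2)$ and $g\mapsto\Gamma(g(\xi)^2)$ are positive definite and have order $\ell^{O(q)}$. Their entries are integers bounded by $q!$. Their determinants are thus at least $1$, and their eigenvalues lie between $2^{-\ell^{O(q)}}$ and $2^{\ell^{O(q)}}$. Hence there is a $\Theta\le2^{\ell^{O(q)}}$ with

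$$
\Gamma\big(\mathbb E_\omega g(F_k(\omega)\zeta)^2\big)\le\Theta\,\Gamma\big(g(\xi)^2\big)\qquad\text{for all }g,k.
$$

Add $\varepsilon(\Theta+1)^k\Gamma$ to $L_k$. Then (5a)–(5c) hold with a margin of at least $\varepsilon$ times the corresponding Gaussian matrix. For a suitable $\varepsilon=2^{-\ell^{O(q)}}$, half of the slack in (5d) remains. All coefficients of (5) are bounded by $2^{\ell^{O(q)}}$, so the claimed ball exists.

Rational LMIs admit exact separation in polynomial time. Given such an oracle and the two radii, the ellipsoid method [19, Ch. 3] finds a feasible point or concludes that no such ball exists. Its running time is polynomial in the size of the data and in the logarithms of the radii. The test accepts exactly when a feasible point is found. It is sound by Theorem 3.2. ∎

### C. Proof of Proposition 4.1

We build a finite automaton that reads $N$ signs, decodes them into a truth assignment and checks that assignment. The state of the plant will be the probability distribution of the state of the automaton.

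*The check.* We may assume that each clause has exactly three literals, with repetitions allowed. Number the variable occurrences $1,\dots,3\mu$, clause by clause. Let $\iota(j)$ be the first occurrence of the variable that occurs at $j$. A word $a\in\{0,1\}^{3\mu}$ assigns a value to each occurrence, and it is *consistent* if $a_j=a_{\iota(j)}$ for all $j$.

Choose a prime $M$ with $6\mu/\rho\le M\le12\mu/\rho$. The automaton starts with a uniformly random $r\in\mathbb Z_M$ in its state. While it receives $a$, it uses two bits to record whether the current clause and all completed clauses are satisfied. It also accumulates

$$
\sum_ja_j\Big(r^j-\sum_{i:\,\iota(i)=j}r^i\Big)=\sum_j(a_j-a_{\iota(j)})\,r^j \pmod M .
$$

It accepts if all clauses are satisfied and this sum is zero.

A consistent satisfying word is accepted for every $r$. For an inconsistent word, the sum is a nonzero polynomial in $r$ of degree at most $3\mu$. Such a word is accepted with probability at most $3\mu/M\le\rho/2$.

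*The code.* Let $b=\lceil\log_2(12\mu)\rceil$, so that $b\le4\mu$. Split $a$ into $\lceil3\mu/b\rceil$ blocks of $b$ bits, padding the last block with bits that the check ignores.

By Hoeffding's inequality, a Hamming ball of radius $2b$ covers at most a fraction $e^{-b}$ of $\{-1,1\}^{8b}$. A greedy search therefore finds $2^b$ codewords with pairwise distances greater than $2b$, in time polynomial in $\mu$. Encode each block by a codeword, and repeat each sign of the codeword $T=13/\gamma^2$ times. The total length is

$$
N=8bT\lceil3\mu/b\rceil,\qquad\text{so that}\qquad 1\le N\gamma^2\le104(3\mu+b)\le800\mu .
$$

The automaton takes the majority of each group of $T$ signs and stores the results in a buffer of $8b$ bits. When the buffer is full, it decodes to a nearest codeword and passes the block to the check. All ties are broken by a fixed rule.

Transitions may depend on time, so the automaton need not store its position. It stores $r$, the accumulated sum, the two clause bits, the majority counter and the buffer. It thus has at most $4M^2(2T+1)2^{8b}$ states, which is polynomial in $\mu/(\rho\gamma)$.

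*The plant.* Let $A_k^+$ and $A_k^-$ be the column-stochastic $0/1$ transition matrices at time $k$ for the signs $+1$ and $-1$. Let $\bar x$ be the initial distribution, and set

$$
x_{k+1}=\Big(\frac{1+\delta_k}2A_k^++\frac{1-\delta_k}2A_k^-\Big)x_k .
$$

This has the form (1) with $z_k=\frac12(A_k^+-A_k^-)x_k$. We add a scalar input that has no effect and is constrained by $|u_k|\le1$. The only other constraint is $|v|\le1$, where $v$ is twice the mass that $x_N$ puts on accepting states. The construction takes time polynomial in $\mu/(\rho\gamma)$.

For any $\delta\in[-1,1]^N$, the value $v/2$ is the acceptance probability when the signs have means $\delta_k$ and are independent of each other and of $r$.

*Unsatisfiable formulas.* Every sign sequence decodes to a word that violates a clause or is inconsistent. Hence $0\le v\le\rho$ for all $\delta\in[-1,1]^N$, and the policy $u=0$ shows that the plant is $(1,\rho)$-safe.

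*Satisfiable formulas.* Encode a consistent satisfying word, and let $\delta$ be $\gamma$ times the resulting sign sequence. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-T\gamma^2/2}<2^{-9}$, and these events are independent.

A block is decoded wrongly only if more than $b$ of its $8b$ majorities are wrong. This has probability at most $\binom{8b}{b}2^{-9b}\le2^{-b}$. There are at most $3\mu$ blocks, so all of them are decoded correctly with probability at least $1-3\mu2^{-b}\ge3/4$. Thus $v\ge3/2$ under every policy, and the plant is not $(\gamma,1)$-safe. ∎
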